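# Diagonally Dominant Convex Optimization on Bounded-Degree Networks in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

*Abstract*— Totally asynchronous optimization usually assumes a diagonally dominant Hessian, and the operation counts of its gradient and momentum methods grow polynomially with the condition number $\kappa$. We show that, on networks of bounded degree, diagonal dominance allows this dependence to be made polylogarithmic. Consider a twice continuously differentiable function on a box in $\mathbb R^n$ whose Hessian is diagonally dominant, with a positive condition margin $\mu$ and a known sparsity graph of bounded degree. We give a randomized algorithm that finds a point within $\epsilon$ of its minimizer using an expected $n^{1+o(1)}\log^{O(1)}(\kappa D/\epsilon)$ arithmetic operations and partial derivative evaluations, where $D$ is the width of the box. Hessian entries may change sign, and no decomposition into convex terms is assumed. This is a nonlinear, box-constrained counterpart of the Spielman–Teng theorem, obtained by a reduction to polylogarithmically many minimum-cost flow problems. With a coordinating agent and long messages, the algorithm runs under total asynchrony. The constants depend very badly on the degree, so the result is one of complexity rather than a practical method.

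## I. INTRODUCTION

Many large convex programs are sparse, in that each partial derivative depends on only a few variables. Such a program can be divided among agents that each own one variable. If the Hessian is diagonally dominant, then gradient descent converges even when the delays between agents are unbounded, which is called total asynchrony [1].

Heavy ball [2], Nesterov's method [3], and generalized momentum [4] have all been adapted to this setting, with the aim of getting more progress from each operation. In particular, Pond, Sebok, Bell, and Hale [3] ask how many computations and communications are needed to come within $\epsilon$ of a minimizer. The count they obtain for their method is at least of order $\kappa\log(1/\epsilon)$ per agent. Synchronous acceleration [5] lowers this to $\sqrt\kappa\log(1/\epsilon)$, which is still $n\sqrt\kappa\log(1/\epsilon)$ operations in total. In this paper we ask what the problems of [3] really cost.

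Much faster methods are known in special cases. Unconstrained quadratics can be minimized in nearly linear time by the theorem of Spielman and Teng [6]. Almost-linear time is known for convex network flow [7], for sums of small submodular terms (combine [8] with [7]), and for hypergraph Laplacian systems [9]. Sums of $m$ convex functions of two variables take $\tilde O(n\sqrt m+m)$ time [10]. For sums of low-dimensional convex terms, a nearly linear number of subgradient calls suffices, with polynomial overhead in running time [11]. Each of these results starts from a given decomposition into convex local terms. The class in [3] supplies no such decomposition, because it restricts only the Hessian of the whole objective. That Hessian may also change sign from point to point, so the objective need not be submodular.

We prove that, for every fixed degree bound, this entire class can be minimized in almost-linear time (Theorem 2). To our knowledge, no such bound was known for it. The proof has two main parts. First, we probe the gradient in a ball of constant radius around each agent and use the answers to build a regularizer that controls the curvature of the objective at all scales. Second, we restart a mirror method with this regularizer at a random iterate, and show that a potential combining the optimality gap with a Bregman divergence contracts at a rate independent of $n$ and $\kappa$.

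The idea of preconditioning by a graph built from local minimizations comes from [8], which uses the cut approximation of [12]. That method updates a dual vector for each term, and so it needs the decomposition that we lack. We also use dual averaging [13], relative smoothness [14], and a constructive form of the representation theorem for signed ring families [15].

Section II states the problems, and Section III constructs the algorithm. Section IV proves its convergence rate, and Section V counts its operations. Section VI gives two consequences, and Section VII concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENTS

### A. Notation

The network is a graph $\mathcal G=(\mathcal V,\mathcal E)$ on $\mathcal V=\{1,\dots,n\}$, and $B_r(i)$ is the set of agents within distance $r$ of agent $i$. We write $\nabla_kf=\partial f/\partial x_k$ and $H=\nabla^2f$. The Bregman divergence of $\psi$ is $D_\psi(v',v)=\psi(v')-\psi(v)-\nabla\psi(v)\cdot(v'-v)$.

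A *root* is a vector $\pm e_k$ or $\pm e_k\pm e_l$ with $k\ne l$, and $a\ni k$ means $a_k\neq0$. A *pattern* is a vector with entries in $\{-1,0,1\}$. Scalar functions act on vectors entrywise. For $\lambda\ge0$, let $[u]_\lambda$ be $u$ with its entries clipped to $[-\lambda,\lambda]$. Let $\sigma_\lambda(u)$ be the pattern with entry $\operatorname{sign}u_k$ where $|u_k|>\lambda$, and entry $0$ elsewhere. Then $u=\int_0^\infty\sigma_\lambda(u)\,d\lambda$. On any $m$ coordinates this integral is a sum $\sum_j\gamma_j\sigma^j$ of at most $m$ patterns, which we call the *layers* of $u$.

If $a$ is a root and $\psi$ is odd and nondecreasing, then

$$a\cdot\psi(u)\ \text{ is zero or has the same sign as }\ a\cdot u. \tag{1}$$

In particular, $\int_0^\infty|a\cdot\sigma_\lambda(u)|\,d\lambda=|a\cdot u|$.

### B. Assumptions and Problem Statements

**Assumption 1.** *The set $\mathcal X$ is a product of $n$ nonempty compact intervals, each of length at most $D$.*

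**Assumption 2.** *The function $f$ is twice continuously differentiable. The graph $\mathcal G$ is known and has maximum degree at most $d\ge1$, and $H_{kl}\equiv0$ whenever $k\ne l$ are not adjacent.*

**Assumption 3.** *For some $\mu\ge0$ and a known $L>0$, we have $\mu+\sum_{l\ne k}|H_{kl}(x)|\le H_{kk}(x)\le L$ for all $k$ and all $x\in\mathcal X$.*

These are the assumptions of [3], with a degree bound added and with $\mu=0$ allowed. When $\mu>0$ we set $\kappa=L/\mu$. We access $f$ only by evaluating $\nabla_kf$ at points of $\mathcal X$, and one evaluation or one arithmetic operation has unit cost. The symbol $C$ and all implied constants depend only on $d$.

**Problem 1.** *Construct a method for minimizing $f$ over $\mathcal X$ whose contraction factor per phase depends only on $d$.*

**Problem 2.** *Implement it with a total number of operations that is almost linear in $n$ and polylogarithmic in the conditioning and accuracy.*

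We make some normalizations. Rescale so that $D=L=1$. Each $\nabla_kf$ then varies by at most $2$ on $\mathcal X$. If $|\nabla_kf|>2$ at one test point, its sign is constant and we fix $x_k$ at the better endpoint. Hence we may assume that $|\nabla_kf|\le4$.

Let $\eta\le1/(2n)$ be a power of two. Fix arbitrarily each variable whose interval is shorter than $2\eta$, and remove $\eta$ from both ends of the other intervals to obtain $\mathcal X_\eta$. This raises the minimum by at most $8n\eta$. Let $x^\star$ minimize $f$ over $\mathcal X_\eta$, and define

$$P(x)=f(x)-f(x^\star),\qquad Q(x)=D_f(x^\star,x).$$

### C. Flows of the Hessian

Assumption 3 gives the representation

$$H(x)=\sum_aw_a(x)\,aa^T,\qquad w_a\ge0,$$

where $a$ ranges over the vectors $e_k$ and, for each edge $kl$, the two vectors $e_k\pm e_l$. The weights are $w_{e_k\pm e_l}=\max\{\pm H_{kl},0\}$ and $w_{e_k}=H_{kk}-\sum_{l\ne k}|H_{kl}|$. The letter $a$ will denote one of these roots. For each $k$ with $a\ni k$, both $\nabla_kf$ and $w_a$ depend only on the coordinates in $B_1(k)$.

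Along a piecewise linear path $x(\cdot)$ in $\mathcal X$, the *flow* on $a$ is $\phi_a=\int w_a(x)\,a\cdot\dot x$. The gradient changes along the path by $\sum_a\phi_aa$. If $u_k\ne0$ and $|u_k|\ge|u_l|$ for all neighbors $l$ of $k$, then

$$\operatorname{sign}(u_k)\,(Hu)_k=\sum_{a\ni k}w_a\,|a\cdot u|\ge0. \tag{2}$$

## III. THE PROBING AND RESTARTING ALGORITHM

### A. Local Probes

Fix a base point $\bar x\in\mathcal X_\eta$. We describe points by their displacements from $\bar x$. A displacement $y$ is *feasible* if $\bar x+y\in\mathcal X$, and we write

$$G(y)=\nabla f(\bar x+y)-\nabla f(\bar x).$$

We use the constants

$$m=(d+1)^3,\quad N=2m^2,\quad r=3+14m^33^N,\quad M=(d+1)^{r+1},\quad \Gamma=8Mm8^m.$$

Let $\mathcal R_i$ be the set of all roots supported in $B_3(i)$, whether or not they correspond to edges. There are at most $N$ of them. The set of *levels* is $\mathcal S=\{\eta,2\eta,4\eta,\dots,4\}$.

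Consider pairs $(t,\tau)$ in which $t\in\{\eta/2,\eta,2\eta,\dots,1\}$ and $\tau$ is a pattern supported in $B_{r+1}(i)$. For $s\in\mathcal S$, such a pair is *$s$-light at $i$* if $t\tau$ is feasible and

$$\tau_kG_k(t\tau)\le s\qquad\text{for all }k\in B_r(i).$$

Every pair with $t=\eta/2$ is light. For $b\in\mathcal R_i$, let $t_{isb}$ be the largest $t$ among the $s$-light pairs with $b\cdot\tau>0$. Define

$$\rho_{isb}=\frac{t_{isb}}{m8^m},\qquad u_{isb}(y)=b\cdot y-\rho_{isb}.$$

Exhaustive search finds all of these numbers with $O(\log(1/\eta))$ evaluations of each $\nabla_kf$. They define the polytopes

$$\mathcal P_{is}=\{p\text{ supported in }B_3(i):\ u_{isb}(p)\le0\text{ for all }b\in\mathcal R_i\}.$$

The next two lemmas show that these polytopes are neither too large nor too small.

**Lemma 1.** *Let Assumptions 1–3 hold. Every $p\in\mathcal P_{is}$ is feasible and satisfies $|G_k(p)|\le Cs$ for all $k\in B_2(i)$.*

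*Proof.* See Appendix A. □

**Lemma 2.** *Let Assumptions 1–3 hold, and let $y^\star=(x^\star-\bar x)/\Gamma$. For every $s\in\mathcal S$,*

$$\sum_i s\max\Big\{0,\max_{b\in\mathcal R_i}u_{isb}(y^\star)\Big\}\le M\,Q(\bar x).$$

*Proof.* See Appendix B. □

By Hoffman's error bound [16], there is a constant $c=c(d)\ge1$ with the following property. If a vector on $B_3(i)$ violates each inequality of $\mathcal P_{is}$ by at most $\theta$, then it is within $c\theta$ of $\mathcal P_{is}$ in the $\infty$-norm. The constant does not depend on the right-hand sides $\rho_{isb}$. Set $A=6c$.

We add one variable $\theta_{is}>0$ for each agent and level. A pair $\xi=(y,\theta)$ is *admissible* if $y$ is feasible and $u_{isb}(y)\le\theta_{is}$ for all $i,s,b$. The triple $(i,s,b)$ is *active* at $\xi$ if $u_{isb}(y)>-A\theta_{is}$. Our main estimate says that $f$ has appreciable curvature only along active roots.

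**Lemma 3.** *Let Assumptions 1–3 hold. Let $\xi=(y,\theta)$ and $\xi'=(y',\theta')$ be admissible, and let $\Delta=y'-y$. Then*

$$\big(G(y')-G(y)\big)\cdot\Delta\le Cn\eta\|\Delta\|_\infty+C\sum_{(i,s,b)\text{ active at }\xi\text{ or }\xi'}s\,|b\cdot\Delta|.$$

*Proof.* See Appendix C. □

### B. The Regularizer

Define

$$\theta_{\min}=\frac{\eta}{2m8^m(A+2)},\qquad \ell=\ln\frac2{\theta_{\min}},\qquad \Lambda(\theta)=\theta+\frac\theta\ell\ln\frac\theta{\theta_{\min}}.$$

On $[\theta_{\min},2]$ we have $\theta\le\Lambda\le2\theta$, $0<\Lambda'\le3$, and $\Lambda''=1/(\ell\theta)$. Also, $|\mathcal S|=O(\ell)$.

Let $h$ be the continuously differentiable function that vanishes on $(-\infty,-A-2]$ and satisfies

$$h''=1\text{ on }(-A-2,0),\qquad h''=N(A+2)^2+8\text{ on }(0,2),\qquad h''=0\text{ on }(2,\infty).$$

Let $\mathcal Y=\mathcal X_\eta-\bar x$, and let $\mathcal Z$ be the set of pairs $(y,\theta)$ with $y\in\mathcal Y$ and all $\theta_{is}\in[\theta_{\min},2]$. On $\mathcal Z$ define

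$$R(y,\theta)=\frac\eta2\|y\|_2^2+\sum_{i,s}s\Big[\Lambda(\theta_{is})+\sum_{b\in\mathcal R_i}\theta_{is}\,h\Big(\frac{u_{isb}(y)}{\theta_{is}}\Big)\Big]. \tag{3}$$

The innermost terms are perspectives of $h$, so $R$ is jointly convex. It is strictly convex because of the other terms.

**Lemma 4.** *Under Assumptions 1–3, there is a constant $C_0=C_0(d)\ge1$ for which the following hold.*

1. *The minimizer of $R$ on $\mathcal Z$ has $y=0$. For every vector $g$, the minimizer of $g\cdot y+R$ on $\mathcal Z$ is admissible.*
2. *There is $\xi^\star=(y^\star,\theta^\star)\in\mathcal Z$ with $R(\xi^\star)\le C_0\big(\ell\,Q(\bar x)+n\eta\big)$.*
3. *For admissible $\xi,\xi'\in\mathcal Z$ and $\alpha\in(0,1]$,*

$$D_f(\bar x+y',\bar x+y)\le\frac{C_0\ell}\alpha D_R(\xi',\xi)+\alpha\big(R(\xi)+R(\xi')\big)+C_0n\eta.$$

*Proof.* See Appendix D. □

### C. The Algorithm

Set $\alpha=1/(6\Gamma C_0\ell)$, $K=C_0\ell/\alpha$, and $T=\lceil K/\alpha\rceil=O(\ell^3)$.

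**Algorithm 1** Probing and Restarting

**Input:** $\eta$ and any $\bar x\in\mathcal X_\eta$.

Repeat the following *phase* $\lceil2\Gamma\ln(1/\eta)\rceil$ times, and then return $\bar x$.

1. Compute the numbers $\rho_{isb}$ at $\bar x$ and form $R$.
2. For $j=0,\dots,T-1$, let $\xi_j=(y_j,\theta_j)$ denote the minimizer on $\mathcal Z$ of
$$\Phi_j(y,\theta)=(g_0+\dots+g_{j-1})\cdot y+(K+2\alpha j)\,R(y,\theta).$$
Compute $\tilde y_j\in\mathcal Y$ with $\|\tilde y_j-y_j\|_\infty\le\eta$, and evaluate $g_j=\nabla f(\bar x+\tilde y_j)$.
3. Draw $j$ uniformly from $\{0,\dots,T-1\}$ and set $\bar x\leftarrow\bar x+\tilde y_j$.

**Remark 1.** *By Lemma 2, it is $Q(\bar x)$ that determines how useful the probes are, and $Q(\bar x)$ can be far larger than $P(\bar x)$. The algorithm cannot evaluate $Q$. Step 3 restarts at a random iterate because $Q$ is small on average over the iterates.*

## IV. CONVERGENCE RATE

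The following theorem solves Problem 1.

**Theorem 1.** *Let Assumptions 1–3 hold, with the normalizations of Section II-B, and let $\Psi=Q+\Gamma P$. If one phase of Algorithm 1 takes $\bar x$ to $\bar x^+$, then*

$$\mathbb E\big[\Psi(\bar x^+)\mid\bar x\big]\le\Big(1-\frac1{2\Gamma}\Big)\Psi(\bar x)+Cn\eta.$$

*Proof.* Define $\Phi_T$ and $\xi_T$ as in Step 2. Write $x_j=\bar x+y_j$, $V_j=\Phi_j(\xi_j)$, and $R_j=R(\xi_j)$. By Lemma 4, all $\xi_j$ are admissible and $x_0=\bar x$. The optimality of $\xi_j$ gives

$$V_{j+1}\ge V_j+KD_R(\xi_{j+1},\xi_j)+g_j\cdot y_{j+1}+2\alpha R_{j+1}.$$

Since $\|g_j-\nabla f(x_j)\|_\infty\le2\eta$, we have

$$g_j\cdot(y_{j+1}-y_j)\ge f(x_{j+1})-f(x_j)-D_f(x_{j+1},x_j)-2n\eta.$$

Combining these with part 3 of Lemma 4 yields

$$V_{j+1}-V_j\ge g_j\cdot y_j+f(x_{j+1})-f(x_j)+\alpha(R_{j+1}-R_j)-Cn\eta.$$

We sum over $j$ and use $V_0=KR_0\ge\alpha R_0$, $V_T\le\Phi_T(\xi^\star)$, and $f(x_0)-f(x_T)\le P(\bar x)$. By part 2 of Lemma 4 and the choice of parameters,

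$$\begin{aligned}\frac1T\sum_{j<T}\nabla f(x_j)\cdot(y_j-y^\star)&\le\frac{P(\bar x)}T+\Big(\frac KT+2\alpha\Big)R(\xi^\star)+Cn\eta\\&\le\frac{P(\bar x)+Q(\bar x)}{2\Gamma}+Cn\eta.\end{aligned} \tag{4}$$

Next, $\Gamma(y_j-y^\star)=(x_j-x^\star)+(\Gamma-1)(x_j-\bar x)$. We have $\nabla f(x_j)\cdot(x_j-x^\star)=Q(x_j)+P(x_j)$, and convexity gives $\nabla f(x_j)\cdot(x_j-\bar x)\ge P(x_j)-P(\bar x)$. Therefore

$$\Gamma\,\nabla f(x_j)\cdot(y_j-y^\star)\ge\Psi(x_j)-(\Gamma-1)P(\bar x).$$

Substituting in (4), we obtain

$$\frac1T\sum_{j<T}\Psi(x_j)\le\tfrac12Q(\bar x)+\big(\Gamma-\tfrac12\big)P(\bar x)+Cn\eta\le\Big(1-\frac1{2\Gamma}\Big)\Psi(\bar x)+Cn\eta.$$

Finally, $\Psi$ is $Cn$-Lipschitz in the $\infty$-norm, so replacing $y_j$ by $\tilde y_j$ costs at most $Cn\eta$. □

## V. OPERATION COMPLEXITY

We use two published algorithms. A minimum-cost flow on $E$ arcs, with $O(\ell)$-bit integer data, can be computed exactly with high probability in $E^{1+o(1)}\ell^{O(1)}$ time [7, Theorem 1.1]. Shortest paths with integer arc lengths of either sign can be computed within the same bound [17]. Shortest paths in the residual graph give optimal dual potentials, which certify the flow. By repeating after a failure, we obtain an optimal flow and optimal potentials in expected time $E^{1+o(1)}\ell^{O(1)}$.

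**Lemma 5.** *Each $\tilde y_j$ in Algorithm 1 can be computed by solving $O(\ell^3)$ minimum-cost flow problems, each with $O(n\ell^2)$ arcs and $O(\ell)$-bit integer data, together with $n\ell^{O(1)}$ other operations.*

*Proof.* See Appendix E. □

We now return to the original scaling and state our main result, which solves Problem 2.

**Theorem 2.** *Fix $d$, and let Assumptions 1–3 hold. Given $\varepsilon>0$ and $\delta\in(0,1)$, let*

$$J=\log(2n/\delta)+\log(1+LD^2/\varepsilon).$$

*For a suitable $\eta$, Algorithm 1 returns $\hat x\in\mathcal X$ with $f(\hat x)\le\min_{\mathcal X}f+\varepsilon$ with probability at least $1-\delta$. It evaluates each $\nabla_kf$ at most $O(J^4)$ times and solves $O(J^7)$ minimum-cost flow problems on $O(nJ^2)$ arcs. Its expected total number of operations is*

$$n^{1+o(1)}J^{O(1)}.$$

*If $\mu>0$, then taking $\varepsilon=\mu\epsilon^2/2$ places $\hat x$ within Euclidean distance $\epsilon$ of the minimizer, with $J=O\big(\log(2n/\delta)+\log(1+\kappa D/\epsilon)\big)$.*

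*Proof.* In the normalized problem, $\Psi\le4\Gamma n$ initially. Iterating Theorem 1 gives $\mathbb E\,\Psi(\hat x)\le Cn\eta$, and hence $\mathbb E[f(\hat x)-\min_{\mathcal X}f]\le Cn\eta$. Let $\eta$ be the largest power of two not exceeding $\min\{1/(2n),\ \delta\varepsilon/(CnLD^2)\}$. Markov's inequality gives the accuracy claim, and $\ell=O(J)$.

There are $O(J)$ phases. Each has one round of probes and $T=O(J^3)$ steps, so the counts follow from Lemma 5. The last claim follows from $\mu$-strong convexity. □

**Remark 2.** *The flow algorithm is used only as a black box. Any faster one, such as the near-linear algorithm announced in [18], can be substituted.*

The algorithm can also be run under total asynchrony. As in [3], an *operation cycle* ends once every agent has computed and its resulting messages have been received by its neighbors.

**Corollary 1.** *In the setting of Theorem 2, suppose that only agent $k$ can evaluate $\nabla_kf$. Suppose also that $\mathcal G$ has a given spanning tree of depth $h_0$ whose root knows $\mathcal G$, $\mathcal X$, and $L$, and that messages may contain $O(nJ)$ numbers. Then the accuracy guarantee of Theorem 2 is attained under total asynchrony within $O((h_0+1)J^4)$ operation cycles. Each agent evaluates its partial derivative $O(J^4)$ times and forms $O(J^4)$ distinct messages per neighbor.*

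*Proof.* The root runs Algorithm 1, whose evaluations come in $O(J^4)$ batches. Each batch is numbered and sent down the tree, and the answers are collected on the way up. Agents repeat their latest messages and ignore outdated batch numbers, as in a synchronizer [19]. A batch starts only after the previous one has returned, so the schedule does not affect the output. Each operation cycle advances the current batch by at least one level of the tree. □

The root performs the flow computations, and the cost of forwarding messages is not included in the operation count of Theorem 2.

## VI. CONSEQUENCES

The almost-linear bound that follows from [8] requires a set function to be given as a sum of small submodular terms. For bounded degree, Theorem 2 removes this requirement.

**Corollary 2.** *Fix $d$, and let $F:2^{\mathcal V}\to\mathbb Z$ be submodular. Suppose that each marginal $F(S\cup\{k\})-F(S)$, for $k\notin S$, is at most $W\ge1$ in absolute value and depends only on which neighbors of $k$ belong to $S$, in a known graph of degree at most $d$. Then a minimizer of $F$ can be found with probability at least $1-\delta$ using an expected $n^{1+o(1)}\log^{O(1)}(2W/\delta)$ operations and marginal evaluations.*

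*Proof.* Assume $F(\emptyset)=0$, and let $\hat F$ be the Lovász extension on $\mathbb R^n$ [20]. Let $f(x)=\mathbb E\,\hat F(x+\zeta)$, where the $\zeta_k$ are independent with the triangular density supported on $|\zeta_k|\le1/(8nW)$. Then $|f-\hat F|\le1/8$.

The derivative $\nabla_kf(x)$ is the expected marginal of $k$ with respect to the set of neighbors $l$ having $x_l+\zeta_l>x_k+\zeta_k$. It is a one-dimensional integral of a piecewise polynomial, so it takes $O(1)$ operations to evaluate, and it is continuously differentiable in $x$. By submodularity it is nonincreasing in each $x_l$ with $l\ne k$. It is also unchanged when a constant is added to all coordinates. Thus Assumption 3 holds with $\mu=0$ and $L=O(nW^2)$.

Apply Theorem 2 on $[0,1]^n$ with $\varepsilon=1/2$. The best level set of $\hat x$ has value at most $\hat F(\hat x)\le\min F+3/4$, so it is optimal. □

Exact dominance cannot be relaxed by any fixed factor without covering all smooth sparse convex problems. Let $f$ be any convex function that satisfies Assumption 2 and has $\sum_{l\ne k}|H_{kl}|\le L'$ for all $k$, and let $\beta\in(0,1)$. The function

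$$f(x)+\frac{L'}{2\beta}\|x-x'\|_2^2$$

on $\mathcal X\times\mathcal X$ has the same minimum, and its sparsity graph has degree at most $d+1$. Every diagonal entry of its Hessian is at least $1-\beta$ times the absolute off-diagonal row sum. An extension of Theorem 2 to such Hessians would therefore give almost-linear time for all bounded-degree positive definite linear systems of polynomial condition number.

## VII. CONCLUSION

We showed that convex functions with diagonally dominant Hessians of bounded degree can be minimized over a box in almost-linear expected time, with polylogarithmic dependence on conditioning and accuracy. The exhaustive probes make the constants triply exponential in a power of $d$, and we have not tried to reduce them. It remains open whether the dependence on $d$ can be made polynomial, whether the random restart can be avoided, and whether comparable total work is possible with short messages and no coordinating agent.

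## APPENDIX

### A. Proof of Lemma 1

Fix $i$ and $s$, let $I=B_3(i)$, and drop these indices. For each $b\in\mathcal R_i$, choose a light pair $(t_b,\tau^b)$ with $b\cdot\tau^b>0$. The inequalities for $b=\pm e_k$ show that every point of $\mathcal P$ is feasible.

We first note that

$$|G_k(t_b\tau^b)|\le ds\qquad\text{for all }k\in B_{r-1}(i). \tag{5}$$

If $\tau^b_k\ne0$, this follows from lightness and (2). If $\tau^b_k=0$, consider the segment from $0$ to $t_b\tau^b$. Every $a\ni k$ with nonzero flow has its other endpoint $l$ in the support of $\tau^b$. By (2), the absolute flows at $l$ sum to at most $s$, which proves (5).

*Step 1: Mixing two points.* A *mix* of feasible $p$ and $q$ is a point $p+\psi(q-p)$, where $\psi$ is odd, nondecreasing, and 1-Lipschitz. A mix is feasible. Let $\nu=3^N$. Suppose that $u=q-p$ has at most $\nu$ distinct entries, and that $|G_k(p)|,|G_k(q)|\le s'$ on $B_{r'}(i)$. We claim that

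$$|G_k(p+\psi(u))|\le3(2d+1)^\nu s'\qquad\text{on }B_{r'-\nu}(i). \tag{6}$$

Follow the two segments from $p$ to $p+\psi(u)$ to $q$. By (1), the integrand of each flow $\phi_a$ is always zero or of the sign of $a\cdot u$. Let $F_k=\sum_{a\ni k}|\phi_a|$, and call a neighbor $l$ of $k$ *higher* if $|u_l|>|u_k|$.

If $u_k\ne0$, then $\operatorname{sign}(u_k)a_k\phi_a\ge0$ unless $a$ joins $k$ to a higher neighbor. If $u_k=0$, then only roots joining $k$ to higher neighbors carry flow. Since $G_k(q)-G_k(p)=\sum_{a\ni k}a_k\phi_a$, in both cases

$$F_k\le|G_k(q)-G_k(p)|+2\sum_{l\text{ higher than }k}F_l.$$

A chain of successively higher neighbors has fewer than $\nu$ steps. Hence $F_k\le2(2d+1)^\nu s'$ on $B_{r'-\nu}(i)$. Along the path, $G_k$ stays within $F_k$ of $G_k(p)$, which proves (6).

Every point obtained by repeated mixing from $0$ and the points $t_b\tau^b$ has its $k$-th entry given by a fixed function of the tuple $(\tau^b_k)_b$. The difference of two such points therefore has at most $\nu$ distinct entries. By (5), (6), and the choice of $r$, any point built with at most $14m^3$ mixes has $|G_k|\le Cs$ on $B_2(i)$. These $G_k$ depend only on the coordinates in $I$. It thus suffices to build, for each $p\in\mathcal P$, a point that agrees with $p$ on $I$.

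*Step 2: Building a pattern.* For patterns $\sigma$ and $\tau$, let $\sigma\sqcup\tau=\operatorname{sign}(\sigma+\tau)$. Let $\sigma\sqcap\tau$ keep the entries on which they agree and be zero elsewhere. Scaling a point toward $0$ and taking a convex combination are both mixes. Moreover, for $v=t(\sigma+\tau)/2$,

$$[v]_{t/2}=\tfrac t2(\sigma\sqcup\tau),\qquad v-[v]_{t/2}=\tfrac t2(\sigma\sqcap\tau).$$

Thus each of these operations costs at most four mixes, including scaling to a common amplitude, and it halves that amplitude.

Let $\sigma\neq0$ be a pattern on $I$. We build it on $I$ from those $\tau^b$ with $b\cdot\sigma>0$. For $k$ in the support of $\sigma$, start from $\pi=\tau^{\sigma_ke_k}$, so that $\pi_k=\sigma_k$. Suppose that some $l\in I$ has $\pi_l\notin\{0,\sigma_l\}$. Then $b=\sigma_ke_k-\pi_le_l$ has $b\cdot\sigma>0$, and $\tau=\tau^b$ satisfies $\sigma_k\tau_k>\pi_l\tau_l$. There are two cases.

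- If $\tau_k=\sigma_k$, then $\tau_l\ne\pi_l$, and we replace $\pi$ by $\pi\sqcap\tau$.
- Otherwise $\tau_k=0$ and $\tau_l=-\pi_l$, and we replace $\pi$ by $\pi\sqcap(\pi\sqcup\tau)$.

Either replacement keeps $\pi_k$, sets $\pi_l$ to zero, and creates no new nonzero entry. After fewer than $m$ replacements, $\pi_l\in\{0,\sigma_l\}$ for all $l\in I$. Joining the resulting patterns with $\sqcup$, over all $k$ in the support, gives $\sigma$ on $I$.

This construction uses at most $3m^2$ operations and has depth at most $3m$. Hence we can build $t\sigma$ on $I$ whenever $8^mt\le t_b$ for all $b$ with $b\cdot\sigma>0$.

*Step 3: Adding the layers.* Write $p\in\mathcal P$ in layers as $\sum_j\gamma_j\sigma^j$. If $b\cdot\sigma^j>0$, then (1) gives $\gamma_j\le b\cdot p\le t_b/(m8^m)$. Step 2 therefore builds $m\gamma_j\sigma^j$ on $I$. Averaging $m$ such points, padded with zeros if necessary, gives $p$ on $I$. The total is at most $14m^3$ mixes. □

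### B. Proof of Lemma 2

Let $z=x^\star-\bar x$. Integrating along the path $\lambda\mapsto[z]_\lambda$ gives

$$Q(\bar x)=\sum_kE_k,\qquad E_k=\int_0^{|z_k|}\operatorname{sign}(z_k)\,G_k([z]_\lambda)\,d\lambda.$$

Each integrand is nonnegative by (2).

Suppose that $u_{isb}(y^\star)>0$, so that $b\cdot z>8Mt_{isb}$. On $B_{r+1}(i)$, the vector $z$ has at most $M$ layers. One of them, $\gamma\sigma$, therefore satisfies

$$b\cdot\sigma>0,\qquad\gamma\ge\frac{b\cdot z}{2M}>4t_{isb}.$$

Let $t$ be the power of two in $(\gamma/4,\gamma/2]$. The point $t\sigma$ is feasible, and $t>t_{isb}$. So the pair $(t,\sigma)$ is not light, and $\sigma_kG_k(t\sigma)>s$ for some $k\in B_r(i)$.

Let this layer occupy the heights $[\lambda_0,\lambda_0+\gamma]$. For $\lambda\in[\lambda_0+t,\lambda_0+\gamma]$, we have $[z]_\lambda-t\sigma=[z]_{\lambda-t}$ on $B_1(k)$. This vector has its largest modulus at $k$, with sign $\sigma_k$. By (2),

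$$\sigma_kG_k([z]_\lambda)\ge\sigma_kG_k(t\sigma)>s.$$

Hence $E_k\ge s\gamma/2\ge s\,b\cdot y^\star\ge s\,u_{isb}(y^\star)$. The $i$-th term in the lemma is therefore at most $\sum_{k\in B_r(i)}E_k$. Each $k$ belongs to at most $M$ of these balls, and summing over $i$ completes the proof. □

### C. Proof of Lemma 3

For feasible $p$ and $q$, let $\phi_a(p,q)$ be the flow along the *clipped path* $\lambda\mapsto p+[q-p]_\lambda$. By (1), this flow is zero or has the sign of $a\cdot(q-p)$. Also by (1), every root functional is monotone along the path. Thus the clipped path between two points of $\mathcal P_{is}$ stays in $\mathcal P_{is}$.

Fix $\lambda_0\ge0$, let $v=\sigma_{\lambda_0}(\Delta)$, and define

$$S_i(v)=\sum_{a\ni i}\phi_a(y,y')\,(a\cdot v).$$

All terms of this sum are nonnegative.

*Claim.* Suppose that no triple $(i,s,b)$ with $b\cdot v\ne0$ is active at $\xi$ or at $\xi'$. Then $S_i(v)\le Cs$.

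We work on $I=B_3(i)$ and write $\theta,\theta'$ for $\theta_{is},\theta'_{is}$. Call a vector $u$ *aligned at height* $\lambda\ge0$ if $v_ku_k\ge\lambda$ when $v_k\ne0$, and $|u_k|\le\lambda$ when $v_k=0$. In that case $(a\cdot u)(a\cdot v)\ge0$ for every root $a$ supported in $I$. Heights add when aligned vectors are added, and $\Delta$ is aligned at height $\lambda_0$.

By admissibility and Hoffman's bound, there are $\bar p,\bar p'\in\mathcal P_{is}$ within $c\theta$ of $y$ and within $c\theta'$ of $y'$, respectively, on $I$. Set

$$p=\bar p-2c\theta v,\qquad p'=\bar p'+2c\theta'v$$

on $I$, and let both vanish elsewhere. If $b\cdot v=0$, then $b\cdot p=b\cdot\bar p\le\rho_{isb}$. If $b\cdot v\ne0$, then inactivity gives $b\cdot p\le b\cdot y+6c\theta\le\rho_{isb}$. Hence $p\in\mathcal P_{is}$, and likewise $p'\in\mathcal P_{is}$.

The three increments of the sequence $p,y,y',p'$ are aligned at heights $c\theta$, $\lambda_0$, and $c\theta'$. Divide the segment from $p$ to $p'$ in these proportions. This gives points $q_0=p,\ q_1,\ q_2,\ q_3=p'$ of $\mathcal P_{is}$ whose increments are aligned at the same three heights.

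Now obtain $\tilde q_1$ and $\tilde q_2$ from $q_1$ and $q_2$ by substituting the entries of $y$ and $y'$, respectively, on $B_1(i)$. Keep $\tilde q_0=p$ and $\tilde q_3=p'$. Feasibility and alignment are entrywise conditions, so both are preserved.

Join each of the two sequences by clipped paths. The resulting paths have the same endpoints, so their total flows give the same vector $\sum_a\phi_aa$. They also coincide outside $B_1(i)$. A root $a$ not supported in $B_2(i)$ has an endpoint $k$ with $B_1(k)\cap B_1(i)=\emptyset$, so it carries the same flow on both paths. Canceling these roots and taking the inner product with $v$, we get

$$\sum_{j=1}^3\ \sum_{\operatorname{supp}a\subseteq B_2(i)}\phi_a(\tilde q_{j-1},\tilde q_j)\,(a\cdot v)=\sum_{j=1}^3\ \sum_{\operatorname{supp}a\subseteq B_2(i)}\phi_a(q_{j-1},q_j)\,(a\cdot v). \tag{7}$$

Every term on the left is nonnegative, by alignment. The terms with $j=2$ and $a\ni i$ depend only on the coordinates in $B_1(i)$, so they sum to $S_i(v)$.

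The path on the right stays in $\mathcal P_{is}$ and consists of at most $3m$ segments, each in the direction of a pattern. On one such segment, a root $a$ with nonzero flow has a moving endpoint $k\in B_2(i)$. By (2), $|\phi_a|$ is at most the absolute change in $G_k$, which is at most $Cs$ by Lemma 1. The right side of (7) is therefore at most $Cs$, and the claim follows.

We also have $S_i(v)\le4$, because $\sum_{a\ni i}w_a=H_{ii}\le1$ and $\|\Delta\|_\infty\le1$. Apply the claim at the smallest level satisfying its hypothesis. Either that level is $\eta$, or the hypothesis fails at the preceding level. If the hypothesis fails at every level, use the bound $4$, which is the top level. In all cases,

$$S_i(v)\le C\eta+C\sum_{(s,b):\ (i,s,b)\text{ active at }\xi\text{ or }\xi'}s\,|b\cdot v|.$$

Finally,

$$\big(G(y')-G(y)\big)\cdot\Delta=\sum_a\phi_a(y,y')\,(a\cdot\Delta)\le\int_0^{\|\Delta\|_\infty}\sum_iS_i(\sigma_\lambda(\Delta))\,d\lambda.$$

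The lemma follows from $\int|b\cdot\sigma_\lambda(\Delta)|\,d\lambda=|b\cdot\Delta|$. □

### D. Proof of Lemma 4

1) We have $\rho_{isb}\ge(A+2)\theta_{\min}$. Hence all $h$-terms vanish at $y=0$, $\theta\equiv\theta_{\min}$, and this point minimizes $R$.

For admissibility, write $\omega_b=u_{isb}(y)/\theta_{is}$. The derivative of the bracket in (3) with respect to $\theta_{is}$ is

$$\Lambda'(\theta_{is})+\sum_b\big(h(\omega_b)-\omega_bh'(\omega_b)\big).$$

Each summand is at most $h(0)=(A+2)^2/2$. If $\omega_b>1$, its summand is at most $h(0)-(N(A+2)^2+8)/2$, so the derivative is at most $-1$. In that case also $\theta_{is}<u_{isb}(y)\le2$, so increasing $\theta_{is}$ lowers the objective. This is impossible at a minimizer.

2) Take $\theta^\star_{is}=\max\{\theta_{\min},\max_bu_{isb}(y^\star)\}$. Then

$$R(\xi^\star)\le\frac{n\eta}2+\big(2+Nh(1)\big)\sum_{i,s}s\,\theta^\star_{is}.$$

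Apply Lemma 2 at each of the $O(\ell)$ levels.

3) The points $\xi^t=\xi+t(\xi'-\xi)$ are admissible for $t\in[0,1]$, and

$$D_f(\bar x+y',\bar x+y)=\int_0^1\big(G(y^t)-G(y)\big)\cdot(y^t-y)\,\frac{dt}t.$$

By Lemma 3, this is at most

$$Cn\eta+C\sum_{i,s,b}s\,\chi_{isb}\,|b\cdot\Delta|,$$

where $\chi_{isb}$ is the measure of the set of $t$ for which the triple is active at $\xi$ or at $\xi^t$.

Fix a triple and drop its indices. Write $u=\theta\omega$ and $u'=\theta'\omega'$, so that $b\cdot\Delta=u'-u$ and $\omega,\omega'\le1$. Direct differentiation shows that the Bregman divergence of $\theta h(u/\theta)$ is $\theta'D_h(\omega',\omega)$. We will show that, for every $\beta\in(0,1]$,

$$\chi\,|u'-u|\le C\beta(\theta+\theta')+\frac{C\ell}\beta\big(D_\Lambda(\theta',\theta)+\theta'D_h(\omega',\omega)\big). \tag{8}$$

We use the following fact. If a convex function $\psi$ has $\psi''\ge c'>0$ within distance $1$ of $v$, then

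$$|v'-v|\le\beta+\frac{2D_\psi(v',v)}{c'\beta}.$$

This holds because $D_\psi(v',v)/|v'-v|$ increases as $v'$ moves away from $v$. Applying the fact to $v\mapsto\Lambda(\theta v)/\theta$ at $v=1$ gives

$$|\theta'-\theta|\le\beta\theta+\frac{4\ell}\beta D_\Lambda(\theta',\theta). \tag{9}$$

Suppose first that $\omega\ge-A-1$. Then $h''\ge1$ within distance $1$ of $\omega$, and

$$|u'-u|\le\theta'|\omega'-\omega|+(A+1)|\theta'-\theta|.$$

The fact and (9) give (8).

Suppose next that $\omega<-A-1$. If $\omega'\le-A$, then $\chi=0$. Otherwise, the affine function $e(t)=u^t+A\theta^t$ has $e(0)<0<e(1)$, and $\chi=e(1)/(e(1)-e(0))$. Since $|u'-u|\le e(1)-e(0)+A|\theta'-\theta|$, we get

$$\chi\,|u'-u|\le(A+1)\theta'+A|\theta'-\theta|.$$

In this case $D_h(\omega',\omega)\ge1/2$, because $h''=1$ on $[-A-1,-A]$. Together with (9), this again gives (8).

Multiply (8) by $s$ and sum over all triples. Using $\sum_{i,s}s\theta_{is}\le R$ and taking $\beta=\alpha/C$ proves part 3. □

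### E. Proof of Lemma 5

After dividing by $K+2\alpha j$, the objective is $\Phi(y,\theta)=g\cdot y+R(y,\theta)$ with $\|g\|_\infty=O(\ell)$.

*Step 1: Fixed $\theta$.* The function $\Phi(\cdot,\theta)$ is a sum of $O(n\ell)$ explicit univariate convex functions of root functionals $b\cdot y$. Each is $O(\ell)$-Lipschitz on the relevant range. We minimize this sum to accuracy $\eta^{c_1}$, for any fixed $c_1$, by piecewise linear approximation in the spirit of [21].

Given the current $y$, replace each univariate function by its linear interpolant at the nodes $b\cdot y+\{0,\pm\zeta,\pm2\zeta,\pm4\zeta,\dots,\pm2\}$. Here $\zeta=\eta^{O(1)}$ is a sufficiently small power of two. The resulting model is at least $\Phi$ on $\mathcal Y$.

Let $\hat y$ minimize $\Phi(\cdot,\theta)$ on $\mathcal Y$, and let $t=b\cdot(\hat y-y)$. If $|t|\ge2\zeta$, then some node offset lies between $t/2$ and $t$. By convexity, the interpolant at offset $t/2$ is then at most the average of the true values at offsets $0$ and $t$. If $|t|<2\zeta$, the same holds up to an error $O(\ell\zeta)$. Minimizing the model therefore halves the optimality gap, up to an error $O(n\ell^2\zeta)$. Thus $O(\ell)$ model minimizations suffice.

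Up to a constant, the model is a sum of $O(n\ell^2)$ hinges $\gamma\max\{b\cdot y-\beta,0\}$ with $\gamma\ge0$. Following [22], introduce potentials $\pi_{k+}$ and $\pi_{k-}$ representing $y_k$ and $-y_k$, with the corresponding bounds, and a potential $\pi_0=0$. Each $b\cdot y$ can be written as a difference of two potentials in two mirror-image ways. Give half of its hinge to each. The resulting problem is convex and invariant under $(\pi_{k+},\pi_{k-})\mapsto(-\pi_{k-},-\pi_{k+})$. Hence any solution gives a minimizer $y_k=(\pi_{k+}-\pi_{k-})/2$ of the model.

This potential problem is the linear programming dual of a minimum-cost circulation. Each hinge is an arc with capacity $\gamma/2$ and cost $\beta$. The bounds are arcs to and from node $0$ whose capacities exceed the sum of all hinge capacities. We round the data to $O(\ell)$ bits, rounding the bounds inward, and scale them to integers. The rounded box still contains $0$, and the rounding error can be made smaller than any fixed power of $\eta$.

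*Step 2: Updating $\theta$.* Let $B(\theta)=\sum_{i,s}s\Lambda(\theta_{is})$. The function $\Phi-B$ is jointly convex. Also,

$$\partial_\theta^2\big[\theta h(u/\theta)\big]=\frac{\omega^2h''(\omega)}\theta\le\frac C\theta.$$

Hence $\kappa_0B-\Phi(y,\cdot)$ is convex for some $\kappa_0=O(\ell)$ that does not depend on $y$.

Let $y(\theta)$ minimize $\Phi(\cdot,\theta)$ on $\mathcal Y$. Write $F(\theta)=\Phi(y(\theta),\theta)$ and $\gamma=\nabla_\theta\Phi(y(\theta),\theta)$. The two convexity statements and the optimality of $y(\theta)$ give

$$D_B(\theta',\theta)\le F(\theta')-F(\theta)-\gamma\cdot(\theta'-\theta)\le\kappa_0D_B(\theta',\theta). \tag{10}$$

As in [14], let $\theta^+$ minimize $\gamma\cdot\theta'+\kappa_0D_B(\theta',\theta)$ over the allowed $\theta'$. Explicitly, $\theta^+_{is}$ is $\theta_{is}\exp(-\ell\gamma_{is}/(\kappa_0s))$ clipped to $[\theta_{\min},2]$. Let $\hat\theta$ minimize $F$. The optimality condition for $\theta^+$, together with (10), gives

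$$0\le F(\theta^+)-F(\hat\theta)\le(\kappa_0-1)D_B(\hat\theta,\theta)-\kappa_0D_B(\hat\theta,\theta^+).$$

Thus $D_B(\hat\theta,\theta)$ contracts by the factor $1-1/\kappa_0$ at each update.

It remains to account for inexactness. Since $n\le1/\eta$, the following quantities are all at most $\eta^{-O(1)}$:

- the Lipschitz constant of $\nabla\Phi$ on $\mathcal Z$;
- the inverse strong convexity moduli of $\Phi(\cdot,\theta)$ and $B$;
- the initial divergence $D_B(\hat\theta,\theta)$;
- the Lipschitz constant of $y(\cdot)$, as a consequence of the first two bounds.

Using Step 1 in place of $y(\theta)$ therefore changes $\gamma$ by at most $\eta^{c_1/2-O(1)}$ in the 1-norm. It adds an error of the same order to the contraction inequality. Computing $\theta^+$ to $O(\ell)$ bits has the same effect. For a large enough constant $c_1$, after $O(\kappa_0\ell)=O(\ell^2)$ updates the computed point is within $\eta$ of $y(\hat\theta)=y_j$. Each update uses $O(\ell)$ minimum-cost flow problems, which proves the lemma. □
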